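# Tree-like stereotypes and a square-root law for group reciprocity

Claude

*Autonomous unpublished manuscript*

*A person who answers one individual's selfishness by turning against a whole group also punishes bystanders, who have stereotypes of their own. Whether that punishment finds its way back to the offender depends on how different people's stereotypes fit together. We study a repeated game with errors, in a large population whose stereotype groups branch outward like a tree. If players could treat their partners as individuals at negligible cost, group reciprocity can support cooperation only up to a group size of about the square of the benefit-cost ratio. Neither patience nor memory raises this limit.*

**Under group reciprocity, a player helps all $n$ members of a stereotype group with the same probability, based on her past dealings with that group. Stewart and Raihani analyzed this behavior for groups that close up, in the sense that the same $n$ people face the same $n$ people. We ask what happens when they do not. If people classify one another independently, or meet only a few random members of each large category, the network of stereotypes is locally a tree. We study the discounted donation game with errors on such networks, in the limit of a large population with $n$ fixed. We require the average gain from deviating to vanish, where a deviator may treat her partners individually. We prove that if the benefit-cost ratio satisfies $B/C\le\sqrt{n-1}$, then players help only by mistake, whatever their memory, patience and positive error rate. The threshold is exact: above it, a finite-memory strategy sustains nearly full cooperation when players are patient and errors are rare. There is a second threshold at $B/C=n-1$. At or below it, linear strategies fail, and under any strategies that succeed the disturbance caused by a single lapse is unbounded. With closed groups, patient players and rare errors, neither threshold exists and $B>C$ is enough.**

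## Introduction

Reciprocity works when the consequences of a refusal return to the person who refused. Stereotyping blurs those consequences, because the response is spread over everyone in the offender's group. Stewart and Raihani [1] modelled this as *group reciprocity*: a player helps each member of a group of size $n$ with a probability that is linear in the number who just helped her. They found that the set of strategies which stabilize cooperation shrinks as $n$ grows.

Their invasion analysis takes the groups to be closed. The $n$ people whom I lump together all lump me with the same $n-1$ others, so misdirected punishment circulates among $2n$ players and has repeated chances to reach me. Their verbal description is broader. It allows players to stereotype one another in different ways, and it allows a category to be much larger than the number of its members that anyone meets. In both situations misdirected punishment can keep moving on to new people. In this paper we ask how large a stereotype group can then be before cooperation becomes impossible.

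The closest earlier observation is due to Montrey and Shultz [2]. They simulated Bayesian learners who pool out-group members on a random network, and saw cooperation destroyed by cascades of retaliation. Related cascades arise from crosstalk between concurrent games [3]. These studies concern particular families of strategies, and leave open whether more sophisticated players could do better. Other models of stereotyping work through reputations [4–6]. The value of network closure is a long-standing theme [7,8], and tree-like geometry is known to obstruct local coordination [9]. For repeated games, however, the main results on community enforcement are positive. Patient players can cooperate through contagious punishment [10,11], and can do so on networks, including trees, when each must take one action toward all her neighbors [12].

We show that when stereotypes are tree-like, errors occur, and a deviator may treat partners individually, no group-reciprocal strategies sustain cooperation in a large population if $B/C\le\sqrt{n-1}$. This covers unbounded memory and strategies that differ between players.

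We then show that the bound is exact, by constructing a nearly fully cooperative strategy for every larger ratio, given patient players and rare errors.

Finally we show that lapses can be contained only if $B/C>n-1$, and that the square-root obstruction persists when each group consists of several tight clusters joined in a tree-like way.

## Results

Throughout, $n\ge2$, $B>C>0$ and $\theta=C/B$. Each player in a finite population has $m=nG$ stereotyped partners, and partnership is mutual. She divides her partners into $G$ groups of size $n$, and different players may do so differently. Relationships within social circles are played separately, as in [1], and we leave them out.

**The stereotype graph:** An *account* is a player together with one of her groups. For each pair of partners $i,j$, we join the account of $i$ that contains $j$ to the account of $j$ that contains $i$. This gives a simple $n$-regular graph $H$, with one edge for each relationship.

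We call a system *closed* if the population is split into $G+1$ sets of size $n$, and each player uses the $G$ sets other than her own as her groups. Then $H$ is a disjoint union of complete bipartite graphs $K_{n,n}$. This is the geometry behind the invasion analysis of [1].

Call an edge *$\ell$-clean* if the accounts within distance $2\ell$ of it have distinct owners and induce a tree. Let $\beta_\ell$ be the fraction of edges that are not $\ell$-clean. A sequence of systems with fixed $n$ is *open* if $\beta_\ell\to0$ for every $\ell$. There are two basic examples, in both of which $\beta_\ell\to0$ in probability (see Methods).

- *Private stereotypes.* Each player divides her partners into groups independently and uniformly at random, and $G\to\infty$. The partnership network is arbitrary, and may be complete.
- *Large shared categories.* Everyone agrees on $G+1$ categories of equal and growing size. Partnerships between any two categories form a uniformly random $n$-regular bipartite graph, and a player's groups are her partners in each of the other categories.

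**Game dynamics:** In round $t=0,1,\dots$ we set $x_{uv}(t)=1$ if the owner of account $u$ helps the owner of the adjacent account $v$, and $x_{uv}(t)=0$ otherwise. Her payoff from this relationship is

$$(1-\delta)\sum_{t\ge0}\delta^t\,\big(Bx_{vu}(t)-Cx_{uv}(t)\big),$$

where $0<\delta<1$. Her overall payoff is the expected average over her relationships. Intentions are reversed with probability $\epsilon\in(0,1/2)$, so every probability of helping lies in $[\epsilon,1-\epsilon]$.

A *group-reciprocal strategy* for account $u$ sets one probability $p_u(t)\in[\epsilon,1-\epsilon]$, with which each of the $n$ members is independently helped. This may be any measurable function of a private random seed and of all past play on the edges at $u$, including who did what. Seeds are independent, and each account may use its own strategy. Thus the members of a group are treated alike, and their treatment depends on dealings with that group alone. A *profile* assigns such a strategy to every account.

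**Cooperation, temptation and spillover:** Write

$$P_u=(1-\delta)\sum_{t\ge0}\delta^tp_u(t).$$

The *cooperation rate* $\Pi$ is the average of $\mathbb E P_u$ over accounts. Stereotype warmth in the sense of [1] is $2\Pi-1$, and $\Pi=\epsilon$ means that help is given only by mistake.

The *temptation* $\kappa$ is the population average of the most that a player can gain by deviating. A deviator makes errors like everyone else, but she may use all that she has observed and may treat each partner differently. A Nash equilibrium has $\kappa=0$. If abandoning stereotypes carries a cognitive cost, an equilibrium has $\kappa$ no larger than that cost per partner.

A *lapse* on $uv$ in round $t$ lowers the probability of that one donation to $\epsilon$, with all strategies otherwise unchanged. Let $\Delta_w(uv,t)$ be the resulting change in $\mathbb EP_w$. The *spillover* $\chi$ is the average over directed edges $uv$ of

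$$\sum_{t\ge0}\sum_w|\Delta_w(uv,t)|.$$

The discounted weights of the rounds sum to one, so $\chi$ measures the total disturbance caused by one lapse. All limits along open sequences are taken with $n,B,C,\epsilon,\delta$ fixed.

**Linear strategies:** We begin with the strategies of [1], which help with probability $r+sk/n$ after $k$ group members have helped. Errors are included in $r$ and $s$.

**Proposition 1.**

*(a) For closed systems and every $B>C$, there is $z\in(0,1)$, depending only on $n$ and $\theta$, with the following property. Suppose $s=z/\delta\le1-2\epsilon$, and everyone uses slope $s$, baseline $r=1-\epsilon-s$ and initial probability $1-\epsilon$. Then $\kappa=0$ and*

$$\Pi\ge1-\frac{\epsilon}{1-s},\qquad \chi\le\frac{z}{n(1-z)}.\tag{1}$$

*(b) If $B/C>n-1$, the same holds along every open sequence, with $z=n\theta/(1+(n-1)\theta^2)$ and with $\kappa\to0$ in place of $\kappa=0$.*

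*(c) If $B/C\le n-1$ and everyone uses the same linear strategy, then along an open sequence $\kappa\to0$ implies $\Pi\to\epsilon$.*

Under linear strategies a refusal performs a random walk on $H$. In a closed system the walk is certain to reach the offender. On a tree it does so with probability $1/(n-1)$.

**Loss of cooperation:** Players need not respond linearly. They could keep long records, or tolerate occasional refusals and punish persistent ones. Our main result limits what any such scheme can achieve.

**Theorem 1.** *Suppose $B/C\le\sqrt{n-1}$. For every system, every profile of group-reciprocal strategies and every integer $\ell\ge1$,*

$$\Pi\le\epsilon+3\sqrt{\frac{\ell\,\big(\kappa+4B(\delta^\ell+\beta_\ell)\big)}{\epsilon C}}.\tag{2}$$

*In particular, along any open sequence, $\kappa\to0$ implies $\Pi\to\epsilon$.*

The mechanism is as follows. On a tree, a bystander cannot tell whether a refusal is cheating or is punishment aimed at someone else. In equilibrium she must therefore pass on a fraction $\theta$ of any fluctuation in her partner's behavior. A weaker response would invite the partner to withhold help, and a stronger one would lead the partner to exempt her from punishment. Whatever she does toward one group member, she does toward all. Each member thus receives independent fluctuations from the other $n-1$, and variance is multiplied by at least $(n-1)\theta^2$ at each step. Probabilities are bounded, so when this factor reaches one nobody can be responding to errors, and nothing deters a deliberate refusal.

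**Cooperation above the threshold:** The constant in Theorem 1 cannot be improved.

**Theorem 2.** *Suppose $B/C>\sqrt{n-1}$ and let $\eta>0$. There are $\epsilon_0>0$ and $\delta_0<1$ such that, for each $\epsilon\in(0,\epsilon_0)$ and $\delta\in(\delta_0,1)$, there is a group-reciprocal strategy with the following properties. It has finite memory, and it observes only how many group members helped in each round. When everyone uses it, $\kappa\to0$ and $\liminf\Pi\ge1-\eta$ along every open sequence.*

The strategy divides time into blocks and plans a small number of refusals in each. It also predicts how many refusals it will receive, including those it provoked. It then refuses more when it receives more than predicted, and less when it receives fewer. Because deviations of both signs are possible, those coming from different group members largely cancel.

**The spread of lapses:** Cancellation keeps each player's behavior within bounds, but it does not keep a lapse local.

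**Theorem 3.** *Along any open sequence, any profiles with $\kappa\to0$ and $\liminf\Pi>\epsilon$ satisfy*

$$\liminf\chi\ \ge\ \theta\,(\liminf\Pi-\epsilon)\sum_{j\ge0}\big((n-1)\theta\big)^j .\tag{3}$$

*In particular, $\chi\to\infty$ if $B/C\le n-1$.*

For $B/C>n-1$, the upper bound on $\chi$ in Proposition 1(b) equals $\theta/[(1-\theta)(1-(n-1)\theta)]$. As errors become rare, linear strategies therefore attain Eq. 3 to within a factor $1/(1-\theta)$. Table 1 collects the three regimes.

| Benefit-cost ratio | Linear strategies | General strategies | Spillover |
|---|---|---|---|
| $B/C\le\sqrt{n-1}$ | no cooperation | no cooperation | – |
| $\sqrt{n-1}<B/C\le n-1$ | no cooperation | nearly full cooperation | must be unbounded |
| $B/C>n-1$ | nearly full cooperation | nearly full cooperation | can be bounded |

Table 1: **Group reciprocity with open stereotypes.** Entries refer to large populations with vanishing temptation. The positive entries assume patient players and rare errors.

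**Clustered groups:** The obstruction does not require an absence of short cycles. Suppose that the edges of $H$ are partitioned into cliques of $q+1$ accounts, where $q<n$, so that each group consists of $n/q$ clusters. The *incidence graph* joins each account to the cliques that contain it. Call a sequence *$q$-clustered* if, for every $\ell$ and all but a vanishing fraction of cliques, the ball of radius $\ell$ in the incidence graph is a tree whose accounts have distinct owners. The case $q=1$ is an open sequence.

**Theorem 4.** *If $B/C\le\sqrt{n-q}$, then for any profiles along a $q$-clustered sequence, $\kappa\to0$ implies $\Pi\to\epsilon$.*

So even when each group splits into just two clusters, cooperation requires $B/C>\sqrt{n/2}$.

## Discussion

Group size alone does not determine whether a stereotype can be warm. Take $B/C=5$, the value used in most of the examples in [1], with sufficiently patient players and sufficiently rare errors. Closed groups of any size can cooperate in equilibrium. Open groups can cooperate with linear strategies up to $n=5$, and with more elaborate strategies up to $n=25$. From $n=26$ onward they cannot cooperate at all. This suggests a reason for stereotypes to be shared and attached to small communities: such categories return misdirected punishment to its source.

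The condition $(n-1)\theta^2=1$ has the form of the Kesten–Stigum threshold for branching processes and broadcasting on trees [13,14]. There the transmission coefficient is part of the model, whereas here incentives force it to equal $C/B$. Bounding individual influence by a total variance is familiar from the theory of large games [15,16]. The resulting limits on cooperation in repeated games weaken as players become patient [15,17]. Applying the variance bound recursively is what gives a threshold that does not depend on patience. Our construction draws on equalizer strategies [18,19] and on block strategies for private monitoring [20]. Its additional task is to equalize $n$ partners at once, using a single plan and anonymous observations.

Several assumptions matter. Theorem 1 needs errors, and it needs deviators who can single out a partner. These features separate our setting from that of [12]. A substantial cost of telling people apart may protect cooperation, and Eq. 2 gives a lower bound on the cost required. The population grows with patience held fixed, and we exclude public signals and the transfer of information between a player's accounts. Finally, our results concern equilibrium. The strategies of Theorem 2 leave players indifferent in the limit and may need long blocks. We do not know whether imitation would find them.

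## Methods

Here we prove Proposition 1 and Theorems 1–3. The proofs of Lemma 3 and Theorem 4 are in the Supplementary Information (SI).

**Examples of open systems:** For private stereotypes, explore $H$ outward from a given relationship to distance $2\ell+1$. At most $M=M(n,\ell)$ players are met. Until some player is met twice, each group revealed is the first information about its owner's partition. Its $n-1$ new members are therefore uniform among her other $m-1$ partners. A repeat has probability at most $M^2/(m-1)$, and without a repeat the edge is $\ell$-clean. Hence $\mathbb E\beta_\ell\to0$.

For large shared categories, $H$ is the disjoint union of the random bipartite graphs, and owners are distinct within each. The claim follows from the standard fact that a uniformly random $n$-regular bipartite graph has a bounded expected number of cycles of each fixed length [21].

**Unfolding onto a tree:** We generate play from independent uniform *coins* $U_{uv}(t)\in[0,1]$, setting $x_{uv}(t)=1$ when $U_{uv}(t)$ is below the probability of helping.

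Replace each component of $H$ by its universal cover, the infinite $n$-regular tree. Each vertex of the tree uses the strategy of its image, with its own seed and coins. An expectation attached to a directed edge of the tree depends only on the image of that edge. We write a bar for its average over the directed edges of $H$, and $\widetilde\Pi$ for the cooperation rate computed on the tree. By regularity, if $uv$ is a uniform directed edge of $H$ and $w\ne u$ is a uniform neighbor of $v$, then $vw$ is also uniform.

Deleting the edge $uv$ splits the tree into the *side of $u$* and the *side of $v$*. A *pair strategy* for $u$ chooses a probability of helping $v$, in $[\epsilon,1-\epsilon]$, using past play on this edge and independent randomness. Let $V_{uv}$ be the supremum of $u$'s expected payoff from this relationship over pair strategies, when the side of $v$ follows the profile. The whole side of $u$, following the profile, is itself a pair strategy. The *regret*

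$$R_{uv}=V_{uv}-\mathbb E[BP_v-CP_u]$$

is therefore nonnegative.

**Lemma 1.** *For every $\ell\ge1$,*

$$|\Pi-\widetilde\Pi|\le\delta^\ell+\beta_\ell,\qquad|\kappa-\bar R|\le4B(\delta^\ell+\beta_\ell).$$

*Proof.* Influence travels at most one edge per round. On a clean edge, the first $\ell$ rounds thus have the same law in $H$ as on the tree. Later rounds have total weight $\delta^\ell$. This proves the first bound, and shows that the average payoffs under the profile differ by at most $(B+C)(\delta^\ell+\beta_\ell)$.

Now let the owner $i$ of $u$ deviate, and let $uv$ be clean. Let $\Omega$ consist of the seeds and outgoing coins of all accounts within distance $\ell-1$ of $v$, in $H$ with $i$'s accounts removed. For $t<\ell$, the action $x_{vu}(t)$ is the same function of $\Omega$ and the earlier actions $x_{uv}$ as it is on the tree.

What $i$ receives on her other edges in these rounds is a function of her own actions and of variables outside $\Omega$. Otherwise a path of length at most $2\ell-1$, avoiding the edge $uv$, would lead from $v$ to one of her accounts, contrary to cleanness. So for $\ell$ rounds any deviation acts on $uv$ as a pair strategy, and it earns at most $V_{uv}+(B+C)\delta^\ell$ there.

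Conversely, she can use a nearly optimal pair strategy on all her edges at once. This secures $V_{uv}-(B+C)\delta^\ell$ on each clean edge, up to an arbitrarily small loss. Her best payoff, averaged over players, is therefore within $(B+C)(\delta^\ell+\beta_\ell)$ of $\bar V$. Adding the two errors and using $C<B$ gives the second bound. ∎

**Transmission across an edge:** From here on we work on the tree unless stated otherwise. Let $\mathcal S_{uv}$ be the $\sigma$-field generated by the seeds on the side of $u$ and the coins on edges with both ends on that side.

**Lemma 2.** *There is a random variable $Z_{uv}\ge0$ with $\mathbb EZ_{uv}=R_{uv}$ such that*

$$B\,\mathbb E[P_v\mid\mathcal S_{uv}]-C\,\mathbb E[P_u\mid\mathcal S_{uv}]=V_{uv}-Z_{uv}.\tag{4}$$

*Proof.* The coin $U_{uv}(t)$ is independent of $\mathcal S_{uv}$ and $p_u(t)$ jointly. Hence $x_{uv}(t)$ and $p_u(t)$ have the same conditional expectation given $\mathcal S_{uv}$, and likewise $x_{vu}(t)$ and $p_v(t)$. The left side of Eq. 4 is therefore $u$'s conditional expected payoff from the relationship.

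Once the variables generating $\mathcal S_{uv}$ are fixed, $p_u(t)$ is a function of past play on the edge $uv$ alone, and all remaining seeds and coins keep their law. So this payoff is that of a pair strategy, and is at most $V_{uv}$. Taking expectations gives $\mathbb EZ_{uv}=R_{uv}$. ∎

**The effect of a lapse:** Let $\lambda$ be the probability density on $[0,1]$ equal to $1$ on $[0,\epsilon)$, to $0$ on $[\epsilon,1-\epsilon)$, and to $(1-\epsilon)/\epsilon$ on $[1-\epsilon,1]$. A coin with this density falls below any $p\in[\epsilon,1-\epsilon]$ with probability exactly $\epsilon$. A lapse is thus a change in the law of one coin $U=U_{uv}(t)$, and

$$\Delta_w=\mathbb E\big[(\lambda(U)-1)P_w\big].\tag{5}$$

We have $|\lambda-1|\le1/\epsilon$ and $\operatorname{Var}\lambda(U)\le1/\epsilon$. By Cauchy–Schwarz,

$$\Delta_w^2\le\epsilon^{-1}\operatorname{Var}\mathbb E[P_w\mid U].\tag{6}$$

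Put $\sigma_u(t)=(1-\delta)\delta^t(\mathbb Ep_u(t)-\epsilon)$. The lapse changes $u$'s payoff from the relationship by $B\Delta_v-C\Delta_u+C\sigma_u(t)$. The side of $u$ with the lapse is still a pair strategy, so

$$C\sigma_u(t)\le R_{uv}+C|\Delta_u|+B|\Delta_v|.\tag{7}$$

We also note that

$$\sum_{t<\ell}\bar\sigma(t)\ge\widetilde\Pi-\epsilon-\delta^\ell.\tag{8}$$

**Proof of Theorem 1:** Let $X=\mathbb E[P_u\mid\mathcal S_{uv}]$ and $a_{uv}=\operatorname{Var}X$. Since $0\le X\le1$ and $Z_{uv}\ge0$, we have $\operatorname{Cov}(X,Z_{uv})\le R_{uv}$. Eq. 4 then gives

$$\operatorname{Var}\mathbb E[P_v\mid\mathcal S_{uv}]\ge\theta^2a_{uv}-\frac{2\theta}{B}R_{uv}.\tag{9}$$

We measure the response of $v$ to the coins on the edge $uv$ by

$$c_{uv}=\sum_{t\ge0}\Big(\operatorname{Var}\mathbb E[P_v\mid U_{uv}(t)]+\operatorname{Var}\mathbb E[P_v\mid U_{vu}(t)]\Big).$$

Fix a directed edge $vw$, and let $u$ range over the other $n-1$ neighbors of $v$. The fields $\mathcal S_{uv}$ and the individual coins $U_{uv}(t)$, $U_{vu}(t)$ are mutually independent, and all are contained in $\mathcal S_{vw}$. Centered functions of independent $\sigma$-fields are orthogonal, so Bessel's inequality yields

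$$a_{vw}\ge\sum_{u}\Big(\operatorname{Var}\mathbb E[P_v\mid\mathcal S_{uv}]+c_{uv}\Big).$$

Inserting Eq. 9 and averaging,

$$\bar a\ge(n-1)\Big(\theta^2\bar a-\frac{2\theta}{B}\bar R+\bar c\Big).$$

Because $(n-1)\theta^2\ge1$, it follows that $\bar c\le2C\bar R/B^2$.

By Eq. 6, the average over $uv$ of $\sum_t(\Delta_u^2+\Delta_v^2)$ is at most $\bar c/\epsilon$. Sum Eq. 7 over $t<\ell$, average over edges, and apply Eq. 8 and Cauchy–Schwarz. This gives

$$C(\widetilde\Pi-\epsilon-\delta^\ell)\le\ell\bar R+\sqrt{\ell(B^2+C^2)\bar c/\epsilon}\le\ell\bar R+2\sqrt{\ell C\bar R/\epsilon}.$$

Let $\Lambda$ be the quantity under the square root in Eq. 2. Lemma 1 gives $\ell\bar R/C\le\epsilon\Lambda$, and clearly $2\delta^\ell+\beta_\ell\le\epsilon\Lambda$. Hence

$$\Pi-\epsilon\le2\epsilon\Lambda+2\sqrt\Lambda .$$

This is at most $3\sqrt\Lambda$ when $\Lambda\le1$, and Eq. 2 is trivial otherwise. For the last assertion, take the limit along the sequence and then let $\ell\to\infty$, using $\ell\delta^\ell\to0$. ∎

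**Proof of Theorem 3:** By Lemma 1, $\bar R\to0$ and $\Pi-\widetilde\Pi\to0$. Consider a lapse on $uv$ in round $t$, and let $ww'$ be any other edge, directed away from $uv$. The altered coin is $\mathcal S_{ww'}$-measurable, so Eqs. 4 and 5 give

$$|B\Delta_{w'}-C\Delta_w|=\big|\mathbb E[(\lambda(U)-1)Z_{ww'}]\big|\le R_{ww'}/\epsilon .$$

Let $S_j(t)$ be the sum of $|\Delta_w|$ over vertices at distance $j$ from $\{u,v\}$, averaged over $uv$. Then

$$S_{j+1}(t)\ge(n-1)\theta\,S_j(t)-\frac{2(n-1)^{j+1}\bar R}{B\epsilon},$$

while Eq. 7 gives $S_0(t)\ge\theta\bar\sigma(t)-\bar R/B$. For fixed $L$, Eq. 8 now yields

$$\sum_{t<L}\sum_{j\le L}S_j(t)\ge\theta(\Pi-\epsilon-\delta^L)\sum_{j\le L}\big((n-1)\theta\big)^j-o(1).$$

If $uv$ is $\ell$-clean and $\ell>L$, each $\Delta_w$ in this finite sum differs from its counterpart in $H$ by at most $2\delta^\ell$. Take the limit along the sequence, then let $\ell\to\infty$, and then let $L\to\infty$. ∎

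**Proof of Proposition 1:** Let $u$ deviate while the other accounts use a common linear strategy. Whatever $u$ does, every other account $w$ satisfies

$$\mathbb Ep_w(t+1)=r+\frac sn\sum_{w'\sim w}\mathbb Ex_{w'w}(t),$$

and $\mathbb Ex_{w'w}(t)=\mathbb Ep_{w'}(t)$ for $w'\ne u$. Let $h_j$ be the probability that simple random walk from $v$ first reaches $u$ at step $j$. By iteration, a unit change in $\mathbb Ex_{uv}(t)$ changes the expected help that $u$ receives in round $t+j$ by $s^jh_j$. With $\varphi(z)=\sum_jh_jz^j$, the deviator's payoff is therefore a constant plus $B\varphi(\delta s)-C$ times the expected discounted help she gives. On the tree this holds for each relationship separately.

First-step analysis gives

$$\varphi=\frac zn+\frac{n-1}{n}z^2\varphi\quad\text{on }K_{n,n},\qquad \varphi=\frac zn+\frac{n-1}{n}z\varphi^2\quad\text{on the tree}.$$

The function $\varphi$ increases continuously from $0$ to $\varphi(1)$, which equals $1$ on $K_{n,n}$ and $1/(n-1)$ on the tree. On $K_{n,n}$, the equation $B\varphi(s)=C$ reads $C(n-1)s^2+Bs=Cn$. This is the boundary of the invasion condition in [1] when the weight on in-group imitation is zero.

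In cases (a) and (b) there is $z<1$ with $\varphi(z)=\theta$, and on the tree it has the stated value. With $s=z/\delta$, all deviations earn the same payoff. In a closed system a player's accounts lie in different components, so $\kappa=0$. On the tree $\bar R=0$, so $\kappa\to0$ by Lemma 1.

The mean refusal probability satisfies $\nu_0=\epsilon$ and $\nu_{t+1}=\epsilon+s\nu_t$, which gives the first bound in Eq. 1. A lapse in round $t$ weakly lowers every $\mathbb Ep_w(t+j)$, for $j\geq1$, by a total of at most $s^j/n$. This gives the second bound.

In case (c), $\varphi(\delta s)\le\varphi(\delta)<\theta$. Always intending to refuse is then optimal, and $\bar R\ge(C-B\varphi(\delta))(\widetilde\Pi-\epsilon)$. Lemma 1 completes the proof. ∎

**Block strategies:** Divide time into blocks of $T$ rounds. A *pattern* $d\in\{0,1\}^T$ records the refusals along one directed edge during one block. Write

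$$|d|=\sum_{t=1}^Td_t,\qquad\langle d\rangle=\sum_{t=1}^T\delta^{t-1}d_t .$$

A *plan* is a number $j\in A=\{0,\dots,T\}$. Its pattern $\omega_j$ refuses in the first $j$ rounds and helps afterwards. We write $\tilde\omega_j$ for this pattern with each entry flipped independently with probability $\epsilon$. Different occurrences of $\tilde\omega$ use independent errors.

**Lemma 3.** *Suppose $(n-1)\theta^2<1$ and $0<\alpha<1-\theta$. There is a block length $T$ such that, for all $(\epsilon,\delta)$ sufficiently close to $(0,1)$, there are probability distributions $K(\cdot\mid d)$ and $F_y(\cdot\mid\mathbf k)$ on $A$, indexed by patterns $d$, plans $y$ and vectors $\mathbf k\in\{0,\dots,n\}^T$, with two properties.*

*(i) If $J\sim K(\cdot\mid d)$, then $\mathbb E\langle\tilde\omega_J\rangle=\alpha T+\theta\delta^{-T}\langle d\rangle$.*

*(ii) If $J_1,\dots,J_{n-1}$ are independent with law $Q_y=\mathbb EK(\cdot\mid\tilde\omega_y)$, then for every pattern $d$,*

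$$\mathbb E\,F_y\big(\cdot\mid d+\tilde\omega_{J_1}+\dots+\tilde\omega_{J_{n-1}}\big)=K(\cdot\mid d).$$

Property (i) makes $K$ an equalizer in the two-player game. Property (ii) says that a player who sees only totals can appear to use $K$ toward any one member of the group, provided that the other members appear to use $K$ toward her.

**Proof of Theorem 2:** We may assume $\eta<1$. Apply Lemma 3 with $\alpha=\eta(1-\theta)/2$. Each account sets $j^{(-1)}=0$ and draws its first plan $j^{(0)}$ from $Q_0$. In block $b$ it plays plan $j^{(b)}$ toward all members, and records the vector $\mathbf k^{(b)}$ of the numbers of refusals received in each round. It then draws

$$j^{(b+1)}\sim F_{j^{(b-1)}}\big(\cdot\mid\mathbf k^{(b)}\big).$$

This strategy is group-reciprocal, has finite memory and uses only counts.

Call an opponent a *$K$-responder* if it draws its first plan from $Q_0$, and each later plan afresh from $K(\cdot\mid d)$, where $d$ is the pattern it has just received. We claim that on the tree the side of $v$ acts as a $K$-responder toward $u$. Precisely, if $u$ supplies fixed patterns $d^{(0)},d^{(1)},\dots$, then $v$'s plans $j^{(0)},\dots,j^{(b)}$ are independent, with laws $Q_0,K(\cdot\mid d^{(0)}),\dots,K(\cdot\mid d^{(b-1)})$.

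It is enough to treat fixed inputs, for the following reason. When systems with independent randomness react to one another's past actions, the probability of a finite joint history is a product. Each factor is the probability that one system produces its part of the history when the rest is supplied as fixed input. Two systems with the same response to fixed inputs are thus interchangeable against adaptive opponents.

We prove the claim by induction on $b$, for all edges at once. The case $b=0$ holds by definition. The plans of $v$ through block $b+1$ depend on its other neighbors only through block $b$. By the induction hypothesis we may replace the sides of those $n-1$ neighbors by independent $K$-responders.

Condition on $j^{(0)},\dots,j^{(b)}$. These plans do not depend on $v$'s errors in block $b-1$, or on the responders' draws and errors in block $b$. The responders' plans in block $b$ are therefore conditionally independent, with law $Q_y$ for $y=j^{(b-1)}$. For $b=0$ this holds by the choice of initial plans. Property (ii) shows that $j^{(b+1)}$ has conditional law $K(\cdot\mid d^{(b)})$, which proves the claim.

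Now let $u$ use any pair strategy. Write $e_b$ and $e'_b$ for the expected values of $\langle\cdot\rangle$ for the refusals by $u$ and by $v$ in block $b$. By (i),

$$e'_{b+1}=\alpha T+\theta\delta^{-T}e_b,$$

and $e'_0$ does not depend on $u$. The payoff to $u$ is

$$B-C+(1-\delta)\sum_{b\ge0}\delta^{bT}(Ce_b-Be'_b).$$

Since $B\theta=C$, every $e_b$ cancels. Thus $R_{uv}=0$, and $\kappa\to0$ by Lemma 1.

When everyone follows the strategy, $e_b=e'_b$ by symmetry, and $e_0=\alpha T+\theta\delta^{-T}\mathbb E\langle\tilde\omega_0\rangle$. For $(\epsilon,\delta)$ close to $(0,1)$, induction gives $e_b\le\alpha T/(1-\theta\delta^{-T})$ for all $b$. Hence

$$1-\widetilde\Pi\le\frac{(1-\delta)T}{1-\delta^T}\cdot\frac{\alpha}{1-\theta\delta^{-T}}.$$

The right side tends to $\eta/2$ as $\delta\to1$, and Lemma 1 transfers the bound to open sequences. ∎

## Supplementary Information

### Construction of the block strategy

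Here we prove Lemma 3. We first solve an analogue of the problem on the real line. We then discretize it at $\epsilon=0$, $\delta=1$, remove the discretization error exactly, and restore errors and discounting by continuity.

**A solution on the real line.** Let $f(\xi)=e^{-\xi}/(1+e^{-\xi})^2$ be the logistic density. It satisfies $\frac14e^{-|\xi|}\le f(\xi)\le e^{-|\xi|}$, and each of its derivatives is $O(e^{-|\xi|})$. Let $\zeta$ and $\zeta_{k,l}$ be independent with this density, and put

$$Y=\sum_{k\ge1}\theta^k\sum_{l=1}^{(n-1)^k}\zeta_{k,l}.$$

The series converges almost surely because $(n-1)\theta^2<1$. Also $\log\mathbb Ee^{\pm\theta^k\zeta}=O(\theta^{2k})$ for $k\ge1$, so Fatou's lemma gives $\mathbb Ee^{|Y|}<\infty$.

It follows that the density $g(\xi)=\mathbb Ef(\xi-Y)$ of $\zeta+Y$ is smooth and even, lies between two positive multiples of $e^{-|\xi|}$, and has all derivatives $O(e^{-|\xi|})$. The variable $Y$ has the law of $\theta$ times a sum of $n-1$ independent copies of $\zeta+Y$. Therefore

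$$g(\xi)=\int_{\mathbb R^{n-1}} f\Big(\xi-\theta\sum_lw_l\Big)\prod_lg(w_l)\,dw.\tag{S1}$$

**Discretization.** Put

$$h=T^{-1/2},\qquad\mu_i=\alpha T+\theta i,\qquad c_0=\tfrac12\min(\alpha,1-\alpha-\theta).$$

For $i\in A$, the point $\mu_i$ is at least $2c_0T$ from both ends of $[0,T]$. We take $T$ large. A quantity is *negligible* if it is $O(h^k)$ for every $k$, uniformly over plans and patterns.

We use the following consequence of Poisson summation. Suppose $\phi$ is smooth on $\mathbb R^p$, and that $\phi$ and each of its derivatives are $O(Me^{-c|w|_1})$ for a fixed $c>0$. Then the Riemann sum $h^p\sum\phi$ over any translate of $h\mathbb Z^p$ differs from $\int\phi$ by $M$ times a negligible quantity. By exponential decay, this remains true if any points with $|w|_1>c_0/h$ are omitted.

For $i,j\in A$ and $\xi=h(j-\mu_i)$, define

$$K_0(j\mid i)=h\,g(\xi)\,(1+a_i+b_i\tanh\xi).$$

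We choose $a_i,b_i$ so that $\sum_jK_0(j\mid i)=1$ and $\sum_j\xi K_0(j\mid i)=0$. These two linear equations have negligible right sides. Their matrix differs negligibly from the diagonal matrix with entries $1$ and $\int\xi\tanh(\xi)g(\xi)\,d\xi>0$. So $a_i$ and $b_i$ are negligible, and $K_0(\cdot\mid i)$ is a strictly positive distribution with mean exactly $\mu_i$.

**An approximate response.** Fix $y\in A$, and let $J_1,\dots,J_{n-1}$ be independent with law $K_0(\cdot\mid y)$. For a function $\psi$ on $\{0,\dots,n\}^T$, define a function on patterns by

$$(L\psi)(d)=\mathbb E\,\psi\Big(d+\sum_l\omega_{J_l}\Big).$$

We want strictly positive distributions $F^1(\cdot\mid\mathbf k)$ with $(LF^1(j\mid\cdot))(d)=K_0(j\mid|d|)$ for all $j$ and $d$.

Let $\tau(\mathbf k)$ be the point of $[0,T]$ nearest to $\alpha T+\theta\big(|\mathbf k|-(n-1)\mu_y\big)$, where $|\mathbf k|$ is the sum of the entries. Put

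$$F^0(j\mid\mathbf k)=\frac{h\,f\big(h(j-\tau(\mathbf k))\big)}{N(\mathbf k)},$$

where $N(\mathbf k)$ normalizes over $j\in A$. The normalizer lies between two positive constants. It differs negligibly from $1$ when $\tau$ is at least $c_0T$ from both ends of the interval.

Take $\mathbf k=d+\sum_l\omega_{J_l}$, and write $\xi=h(j-\mu_{|d|})$ and $w_l=h(J_l-\mu_y)$. Each value of $w$ has probability $h^{n-1}\prod_lg(w_l)$, up to a negligible relative error. Before projection onto $[0,T]$, we have $h(\tau-\mu_{|d|})=\theta\sum_lw_l$. Projection can only move $\tau$ toward $\mu_{|d|}$, so in all cases

$$F^0(j\mid\mathbf k)=O\big(he^{-|\xi|}e^{\theta|w|_1}\big).$$

Since $\theta<1$, the values with $|w|_1>c_0/h$ contribute $he^{-|\xi|}$ times a negligible quantity to $LF^0$. Every lattice point with $|w|_1\le c_0/h$ corresponds to plans in $A$. At such points no projection occurs, and $F^0$ equals $hf(\xi-\theta\sum_lw_l)$ up to a negligible relative error.

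The integrand of Eq. S1 and its derivatives in $w$ are $O(e^{-|\xi|}e^{-(1-\theta)|w|_1})$. The Riemann sum estimate and Eq. S1 therefore show that the residual

$$E_j(d)=K_0(j\mid|d|)-\big(LF^0(j\mid\cdot)\big)(d)$$

is negligible in the weighted norm

$$\|\psi\|_j=\max_d\frac{|\psi(d)|}{h\,e^{-h|j-\mu_{|d|}|}}.$$

Also $\sum_jE_j=0$, because both terms are probability distributions in $j$.

**Removing the residual.** Let $j_0$ be an integer nearest to $\mu_y$, so that $1\le j_0\le T-1$. Let $\pi=K_0(j_0\mid y)^{n-1}$, which is at least a constant times $h^{n-1}$. For a function $\psi$ on patterns, define

$$(\iota\psi)(\mathbf k)=\psi\big(\mathbf k-(n-1)\omega_{j_0}\big),$$

with value zero when the argument is not a pattern. Separating the event that every $J_l$ equals $j_0$ gives $L\iota=\pi I+\mathcal M$, where

$$(\mathcal M\psi)(d)=\mathbb E\Big[\psi\Big(d+\sum_l(\omega_{J_l}-\omega_{j_0})\Big);\ J_l\ne j_0\text{ for some }l\Big].$$

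The operator $\mathcal M$ is nilpotent. To see this, let $\Phi(d)=d_{j_0}-d_{j_0+1}$. Then $\Phi(\omega_j)$ equals $1$ if $j=j_0$ and $0$ otherwise. So $(\mathcal M\psi)(d)$ uses only values of $\psi$ at patterns where $\Phi$ is strictly smaller than $\Phi(d)$. As $\Phi$ takes just three values on patterns, $\mathcal M^3=0$, and

$$(L\iota)^{-1}=\pi^{-1}I-\pi^{-2}\mathcal M+\pi^{-3}\mathcal M^2 .$$

In each norm $\|\cdot\|_j$, the operator norm of $\mathcal M$ is at most $\mathbb E\exp\big(\theta h\sum_l|J_l-j_0|\big)$. This is bounded because $\theta<1$. The inverse thus has norm $O(h^{-3(n-1)})$, and $\|(L\iota)^{-1}E_j\|_j$ is still negligible. Set

$$F^1(j\mid\cdot)=F^0(j\mid\cdot)+\iota(L\iota)^{-1}E_j .$$

Then $LF^1=K_0$ exactly, and $\sum_jF^1(j\mid\mathbf k)=1$.

It remains to check positivity. The correction is supported on vectors $\mathbf k=d+(n-1)\omega_{j_0}$. At these vectors $|\tau-\mu_{|d|}|\le n$, so $F^0(j\mid\mathbf k)$ is at least a constant times $he^{-h|j-\mu_{|d|}|}$. The correction is a negligible multiple of this quantity. Hence $F^1$ is strictly positive for large $T$. We now fix one $T$ that works for every $y$.

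**Restoring errors and discounting.** All the spaces involved now have fixed finite dimension. As $(\epsilon,\delta)\to(0,1)$, we have $\mathbb E\langle\tilde\omega_j\rangle\to j$ and $\alpha T+\theta\delta^{-T}\langle d\rangle\to\mu_{|d|}$. Moving a vanishing amount of mass between plans $0$ and $T$ therefore turns $K_0(\cdot\mid|d|)$ into a distribution $K(\cdot\mid d)$ that satisfies (i). Then $Q_y\to K_0(\cdot\mid y)$.

Let $L'$ be defined like $L$, but with plans drawn from $Q_y$ and executed with errors. Then $L'\to L$, so $L'\iota$ is invertible near $(0,1)$, with bounded inverse. Put

$$F_y(j\mid\cdot)=F^1(j\mid\cdot)+\iota(L'\iota)^{-1}\big[K(j\mid\cdot)-L'F^1(j\mid\cdot)\big].$$

This satisfies (ii) exactly. The bracket sums to zero over $j$, so $F_y$ sums to one. The bracket also tends to zero, so $F_y$ is positive for $(\epsilon,\delta)$ close enough to $(0,1)$. This proves Lemma 3. ∎

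### Clustered stereotype groups

Here we prove Theorem 4. Unfold the incidence graph onto its universal cover, so that the game is played on a tree of cliques. For an account $u$ in a clique $\Gamma$, the side of $u$ is its component after the edges of $\Gamma$ are deleted. Let $\mathcal S_{u\Gamma}$ be generated by the seeds and coins on that side.

Define $V_{u\Gamma}$ and $R_{u\Gamma}$ as before, using $u$'s average payoff from its $q$ relationships in $\Gamma$, and strategies that depend on past play on those $q$ edges. A player can use a nearly optimal strategy of this kind in each of her cliques at once. As in Lemma 1, this gives $\bar R\le\kappa+o(1)$, and also $\Pi-\widetilde\Pi\to0$. Bars now denote averages over pairs $(u,\Gamma)$.

The proof of Lemma 2 gives Eq. 4 with $P_v$ replaced by its mean over $v\in\Gamma\setminus\{u\}$. The variance of a mean is at most the mean of the variances. With $a_{u\Gamma}=\operatorname{Var}\mathbb E[P_u\mid\mathcal S_{u\Gamma}]$, we therefore have

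$$\frac1q\sum_{v\in\Gamma\setminus\{u\}}\operatorname{Var}\mathbb E[P_v\mid\mathcal S_{u\Gamma}]\ge\theta^2a_{u\Gamma}-\frac{2\theta}{B}R_{u\Gamma}.$$

Let $c_{v\Gamma}$ be the sum of $\operatorname{Var}\mathbb E[P_v\mid U]$ over all coins $U$ on edges of $\Gamma$. Fix a clique $\Gamma'$ containing $v$. For each of the other $n/q-1$ cliques $\Gamma$ at $v$, the field $\mathcal S_{v\Gamma'}$ contains the coins of $\Gamma$ and the $q$ fields $\mathcal S_{u\Gamma}$ with $u\ne v$. These are all mutually independent. Bessel's inequality and averaging give

$$\bar a\ge(n-q)\Big(\theta^2\bar a-\frac{2\theta}{B}\bar R\Big)+\Big(\frac nq-1\Big)\bar c .$$

Since $(n-q)\theta^2\ge1$ and $\bar R\to0$, we obtain $\bar c\to0$.

For a lapse by $u$ on an edge of $\Gamma$, Eq. 7 becomes

$$C\sigma_u(t)\le qR_{u\Gamma}+qC|\Delta_u|+B\sum_{w\in\Gamma\setminus\{u\}}|\Delta_w| .$$

By Eq. 6, $\Delta_w^2\le c_{w\Gamma}/\epsilon$ for every $w\in\Gamma$. Hence $\bar\sigma(t)\to0$ for each $t$. Eq. 8 then gives $\limsup\Pi\le\epsilon+\delta^\ell$ for every $\ell$. ∎
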